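# Uniform estimation of covariate-adjusted mean and covariance functions under heavy tails: general weighing schemes and new phase transitions

Claude

*Autonomous unpublished manuscript*

**Keywords:** Functional data, Heavy tails, Minimax rate, Uniform convergence, Weighing schemes

**Abstract**

We study uniform estimation of the mean and covariance functions of functional data with a scalar covariate. The curves have $p$ pointwise moments, and the i.i.d. measurement errors have $q$ moments and an unknown law. We smooth a bounded transform of the responses, built from the empirical characteristic function. Under a general weighing scheme, the resulting estimators attain the rates of Yan, Wang, Sun and Zhao (2024) with $p=q=2$ for the mean and $p=4$, $q=2$ for the covariance, without their conditions linking moments to bandwidths. Polynomial rates persist for all $p,q>1$ for the mean, and for all $p>2$, $q>0$ for the covariance. For Hölder classes with known indices and a common number of observations per curve, we determine the minimax uniform rates, in a model that also admits conditionally centered, signal-dependent noise. The mean rate is sharp up to constants. The covariance rate is sharp up to logarithms in general, and up to constants for sparse or sufficiently dense designs. Heavy-tailed errors create up to two new phases between the sparse and dense regimes.

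## 1. Introduction

Uniform error bounds for the mean and covariance functions underlie much of the theory of functional data. For local linear smoothers they were obtained by Li and Hsing [13] and, with general subject weights, by Zhang and Wang [21]. Jiang and Wang [11] and Liebl [14] allowed both functions to depend on a covariate.

Yan, Wang, Sun and Zhao [20] combined these settings. Suppose that subject $i$ has $m_i$ observations, each with weight $\omega_i$, and that each pair of them has weight $\nu_i$. With bandwidths $h_t$ and $h_z$, the stochastic terms in their almost sure uniform rates are

$$
\delta_{n1}=\Big[\frac{\log n}{h_z}\sum_{i=1}^n\omega_i^2\Big\{\frac{m_i}{h_t}+(m_i)_2\Big\}\Big]^{1/2},\qquad
\delta_{n2}=\Big[\frac{\log n}{h_z}\sum_{i=1}^n\nu_i^2\Big\{\frac{(m_i)_2}{h_t^2}+\frac{(m_i)_3}{h_t}+(m_i)_4\Big\}\Big]^{1/2},
$$

where $(m)_r$ is the falling factorial.

These results require moments of the errors and of the supremum of the curve, and Conditions (B3) and (C3) of [20] tie the order of the moments to the bandwidths. For bounded $m_i$ and rate-optimal bandwidths, the order must exceed three for the mean and seven for the covariance. For dense designs with bandwidths of order $(\log n/n)^{1/5}$, their (C3) fails for every order.

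Without a covariate, Zhou, Wei and Yao [22] obtained the usual uniform covariance rates at all sampling frequencies from moments of order above six. Guo *et al.* [8] gave non-asymptotic bounds under sub-Gaussian tails. The minimax theory of Cai and Yuan [5], Berger and Holzmann [2], Gupta and Sriperumbudur [9] and Yan and Yao [19] concerns errors with at least a finite variance. Shao and Yao [15] allow heavy tails, but estimate robust substitutes for the mean and covariance.

Our aim is to find how accurately the mean and covariance themselves can be estimated when the curves and the errors have separate, possibly low, moment orders. We consider

$$
Y_{ij}=V_{ij}+\varepsilon_{ij},\qquad V_{ij}=X_i(T_{ij},Z_i)+\eta_{ij},\qquad 1\le j\le m_i,\quad 1\le i\le n, \tag{1}
$$

with random $T_{ij},Z_i\in[0,1]$. The errors $\varepsilon_{ij}$ are i.i.d., are independent of everything else, and have $q$ moments. The term $\eta_{ij}$ is conditionally centered and may depend on the signal, as with counts or multiplicative noise. Setting $\eta=0$ gives the model of [20]. The $V_{ij}$ have $p$ conditional moments, and nothing is assumed about the supremum of a curve. The targets are

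$$
\mu(t,z)=E\{X_i(t,z)\mid Z_i=z\},\qquad G(t,s,z)=\operatorname{cov}\{X_i(t,z),X_i(s,z)\mid Z_i=z\}.
$$

Theorems 1 and 2 bound the uniform errors of new estimators under a general weighing scheme. They recover the rates of [20] under weaker moment conditions and extend them to errors of infinite variance. For the covariance, even Cauchy errors are covered. Theorems 3 and 4 give the minimax rates in model (1) when $m_i=m$ and the smoothness and moment indices are known. The main finding is Theorem 4, which gives the whole phase diagram for the covariance, up to logarithms in an intermediate range of $m$.

Several ingredients come from earlier work.

- Division by a characteristic function is the device of deconvolution [16].
- Bahmani [1] used empirical characteristic functions to estimate heavy-tailed means. Jacod and Todorov [10] combined several frequencies to remove bias in volatility estimation.
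- Diakonikolas *et al.* [7] showed that a shift can be estimated under a common additive noise that has no moments.
- Truncated sums and the matching two-point lower bound are standard in heavy-tailed estimation [3, 6].
- Moment-matching priors go back to Lepski *et al.* [12] and Cai and Low [4].

Section 2 gives the estimators and the theorems, Section 3 evaluates the rates in examples, and Section 4 lists what remains open. The conditions and all proofs are in the Appendix.

## 2. Methodology

### 2.1. Estimation procedure

Let $a,b>0$ be the Hölder smoothness in time and in the covariate. The setting of [20] is $a=b=2$. Put

$$
d=\lceil a\vee b\rceil-1,\qquad q_1=\min(q,p,2),\qquad q_2=\min(q,p/2,2).
$$

Give subject $i$ a deterministic total weight $w_i\ge0$, with $\sum_iw_i=1$ and $w_{\max}=\max_iw_i\le1/3$. In the notation of [20, 21], $w_i=m_i\omega_i$ for the mean and $w_i=m_i(m_i-1)\nu_i$ for the covariance. Split the subjects deterministically into sets $\mathcal I_0$ and $\mathcal I_1$, each of total weight at least $1/3$. Let $\bar w_i\le3w_i$ be the weights normalized within each set.

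**Transforming the responses.** Let $L=\lceil p\rceil-1$ and $c_l=(-1)^{l-1}\binom Ll/l$. For a scale $\tau\ge1$ define

$$
\widehat\varphi(u)=\sum_{i\in\mathcal I_0}\frac{\bar w_i}{m_i}\sum_{j=1}^{m_i}e^{\mathrm iuY_{ij}},\qquad
\widehat\psi_\tau(y)=\tau\sum_{l=1}^Lc_l\operatorname{Im}\frac{e^{\mathrm ily/\tau}}{\widehat\varphi(l/\tau)}. \tag{2}
$$

This transform is of size $O(\tau)$, like a truncation. The denominator cancels the characteristic function of the errors, so the bias is governed by $p$ rather than $q$.

For $\Delta>0$, write $\sum^\Delta_i\xi_i$ for the sum of the $\xi_i$ after each has been clipped to $[-\Delta/\log n,\Delta/\log n]$. We use

$$
\Delta_1^2=\frac{\log n}{h_z}\sum_{i=1}^nw_i^2\Big\{\tau^{(2-p)_+}+\frac{\tau^{2-q_1}}{m_ih_t}\Big\},\qquad
\Delta_2^2=\frac{\log n}{h_z}\sum_{i=1}^nw_i^2\Big\{\tau^{(4-p)_+}+\frac{\tau^{4-2q_2}}{(m_ih_t)^2}\Big\},
$$

$$
\Delta_0=\tau^{1-p}+\Delta_1+\Big\{\sum_{i=1}^nw_i^{q_1}\Big(\frac{\log n}{m_i}\Big)^{q_1-1}\Big\}^{1/q_1}.
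$$

**The mean.** For a kernel $K$, let $\kappa_\alpha(x;h)=h^{-1}K(x/h)(x/h)^\alpha$. For a set $J$ of observations of subject $i$ and a function $\chi$, let

$$
A^J_{i\alpha}(t;\chi)=|J|^{-1}\sum_{j\in J}\kappa_\alpha(T_{ij}-t;h_t)\chi(Y_{ij}).
$$

With $J=\{1,\dots,m_i\}$, set

$$
R_{(\alpha,\beta)}(\chi)={\sum_{i\in\mathcal I_1}}^{\Delta_1}\ \bar w_i\,\kappa_\beta(Z_i-z;h_z)\,A^J_{i\alpha}(t;\chi). \tag{3}
$$

Form the vector $\mathbf R=(R_{\boldsymbol\alpha}(\widehat\psi_\tau))$ and the matrix $\mathbf S=(R_{\boldsymbol\alpha+\boldsymbol\alpha'}(1))$, indexed by $\{0,\dots,d\}^2$. Let $\widetilde\mu(t,z)$ be the entry of $\mathbf S^{-1}\mathbf R$ with index zero. This is a weighted local polynomial smoother with clipped sums. It estimates $\mu-EV_{11}$, and we put

$$
\widehat\mu=\widetilde\mu+{\sum_{i\le n}}^{\Delta_0}\ w_i\bar Y_i,\qquad \bar Y_i=m_i^{-1}\sum_jY_{ij}.
$$

**The covariance.** Let $J$ and $J'$ be the odd and the even indices of subject $i$. Replace (3) by

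$$
R_{(\alpha,\alpha',\beta)}(\chi)={\sum_{i\in\mathcal I_1}}^{\Delta_2}\ \bar w_i\,\kappa_\beta(Z_i-z;h_z)\,A^J_{i\alpha}(t;\chi)\,A^{J'}_{i\alpha'}(s;\chi). \tag{4}
$$

The same construction, indexed by $\{0,\dots,d\}^3$, gives a smoother $\widetilde H(t,s,z)$. Define

$$
\widehat G(t,s,z)=\widetilde H(t,s,z)-\widetilde\mu(t,z)\widetilde\mu(s,z),
$$

where $\widetilde\mu$ uses the same weights, bandwidths and scale. An estimator is set to zero wherever it is undefined.

**A refinement for intermediate designs.** To reach the minimax rate for all $m$, we use several scales $\tau_l=2^l\tau_0$, $0\le l\le l^*$. Let $A_l$ and $B_l$ be the last two factors in (4) with $\chi=\widehat\psi_{\tau_l}$, and let $\mathcal T_\lambda(x)=\operatorname{sign}(x)(|x|-\lambda)_+$. In $\mathbf R$, replace the product of these factors by

$$
\Pi=A_0B_0+\sum_{l=1}^{l^*}\big\{(A_l-A_{l-1})\mathcal T_{\lambda_l}(B_l)+(B_l-B_{l-1})\mathcal T_{\lambda_l}(A_{l-1})\big\}. \tag{5}
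$$

Without thresholds this telescopes to $A_{l^*}B_{l^*}$. With them, large values in one half of a subject's record count only when the other half exceeds what the errors could plausibly produce. The tuning is given in the proof of Theorem 4.

### 2.2. Asymptotic results

In brief, the conditions in the Appendix ask for design densities bounded above and below, Hölder smoothness of order $(a,b)$, and the moment bounds described after (1). All bounds are expressed through one constant $M$. Positive constants $c,C$ depend only on $a,b,p,q,M,K$ and on fixed exponents named in the statements. We write $N=n/\log n$.

**Theorem 1.** *Assume (A1)–(A3) and (B1)–(B3), so that $p,q>1$. Let $h_t\ge n^{-A}$ for a fixed $A$, and put*

$$
\rho_1=h_t^a+h_z^b+\Delta_0+\tau w_{\max}\log n.
$$

*If $\rho_1\le c$, then $\|\widehat\mu-\mu\|_\infty\le C\rho_1$ with probability at least $1-Cn^{-2}$.*

**Theorem 2.** *Assume (A1)–(A3), (B1), (B2) and (C1), so that $p>2$ and $q>0$. Let $h_t\ge n^{-A}$ for a fixed $A$, and put*

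$$
\rho_2=h_t^a+h_z^b+\tau^{2-p}+\Delta_2+\tau w_{\max}\log n.
$$

*If $\rho_2\le c$, then $\|\widehat G-G\|_\infty\le C\rho_2$ with probability at least $1-Cn^{-2}$.*

**Corollary 1.** *Let $a=b=2$, $w_{\max}=O(1/n)$, $h_t,h_z\to0$ and $h_t\ge n^{-A}$.*

1. *Under the model conditions of Theorem 1 with $p=q=2$, if $\delta_{n1}\to0$ and $\tau=\Delta_1^{-1}$, then $\|\widehat\mu-\mu\|_\infty=O(h_t^2+h_z^2+\delta_{n1})$ a.s.*
2. *Under the model conditions of Theorem 2 with $p=4$ and $q=2$, if $\delta_{n2}\to0$ and $\tau=\Delta_2^{-1/2}$, then $\|\widehat G-G\|_\infty=O(h_t^2+h_z^2+\delta_{n2})$ a.s.*

The restriction on the weights is (B4) or (C4) of [20]. Their conditions (B3) and (C3), and the comparability of the two bandwidths, are no longer needed.

**Remark 1.** Corollary 1 fails for the ordinary local linear smoother. Take $m_i=1$, $V_{i1}=0$, uniform designs, $K(0)>0$ and $h_t=h_z=N^{-1/6}$. Let the errors be symmetric with $P(|\varepsilon|>x)=x^{-\alpha}$ for $x\ge1$, where $2<\alpha<3$. At its own design point, the largest error has weight at least $K(0)^2/(nh_th_zS_{00})$, where $S_{00}=O_P(1)$ is the kernel density estimate there. Its sign is independent of everything else. Hence the uniform error is at least $cn^{1/\alpha-1}N^{1/3}$ with probability bounded away from zero. This is polynomially larger than the rate $N^{-1/3}$ of Corollary 1.

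Now let $m_i=m$, where $m$ may depend on $n$ in any way. Define

$$
\mathcal R_\mu=\inf_{\check\mu}\sup E\|\check\mu-\mu\|_\infty,\qquad \mathcal R_G=\inf_{\check G}\sup E\|\check G-G\|_\infty .
$$

The infima are over all estimators. The suprema are over all models (1) that satisfy the model conditions of Theorem 1 and Theorem 2, respectively.

**Theorem 3.** *Let $p,q>1$. For all large $n$, uniformly in $m\ge1$,*

$$
\mathcal R_\mu\asymp N^{-1/\left\{2+\frac1b+\frac{(2-p)_+}{p-1}\right\}}+(mN)^{-1/\left\{2+\frac1a+\frac1b+\frac{2-q_1}{p-1}\right\}}+(mn)^{-(1-1/q_1)}.
$$

*The same holds over the submodel $\eta=0$.*

For the covariance, put $\gamma=(4-2q_2)/(p-2)$ and $\gamma'=(4-2q_2)/(2p-4+q_2)$, and define

$$
\begin{aligned}
r_0&=N^{-1/\left\{2+\frac1b+\frac{(4-p)_+}{p-2}\right\}},&
r_1&=(m^2N)^{-1/\left\{2+\gamma+\frac2a+\frac1b\right\}},\\
r_2&=(m^{2+\gamma}N)^{-1/\left\{2+\gamma+\frac{2+\gamma}a+\frac1b\right\}},&
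r_3&=(m^{2+\gamma'}N)^{-1/\left\{2+2\gamma'+\frac{2+\gamma'}a+\frac1b\right\}},
\end{aligned}
$$

$$
r_G=r_0\vee\{r_1\wedge(r_2\vee r_3)\}.
$$

**Theorem 4.** *Let $p>2$ and $q>0$. In model (1), for all large $n$ and uniformly in $m\ge2$,*

$$
c\,r_G(\log n)^{-4}\le\mathcal R_G\le C\,r_G(\log n)^2 .
$$

*Moreover, $\mathcal R_G\asymp r_G=r_0\vee r_1$ in each of the following cases:*

- *(i) $q\ge\min(2,p/2)$;*
- *(ii) $m\le n^x$ for a fixed $x<1/\{a(2+\gamma+1/b)\}$;*
- *(iii) $r_1\le r_0$.*

The term $r_0$ is the cost of having only $n$ curves, and $r_1$ is the sparse rate. The terms $r_2$ and $r_3$ arise when a smoothing window holds several observations of one curve. In the $r_2$ phase, errors of the critical size are rare in such a window. In the $r_3$ phase, each window contains many of them.

## 3. Numerical illustration

The numbers here are exact exponents from the theorems, not simulation results. Let $a=b=2$, $p=4$ and $m=n^x$. Table 1 gives the exponent $e$ in $\mathcal R_G=n^{-e+o(1)}$.

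**Table 1.** *Minimax exponents for the covariance.*

| Error moments | Sparse ($r_1$) | Phase $r_2$ | Phase $r_3$ | Dense ($r_0$) |
|---|---|---|---|---|
| $q\ge2$ | $\frac{2+4x}7$, $x\le\frac15$ | absent | absent | $\frac25$, $x\ge\frac15$ |
| $q=1$ | $\frac{2+4x}9$, $x\le\frac17$ | $\frac{1+3x}5$, $\frac17\le x\le\frac13$ | absent | $\frac25$, $x\ge\frac13$ |
| $q=\frac12$ | $\frac{1+2x}5$, $x\le\frac18$ | $\frac{4+14x}{23}$, $\frac18\le x\le\frac7{33}$ | $\frac{6+16x}{31}$, $\frac7{33}\le x\le\frac25$ | $\frac25$, $x\ge\frac25$ |

For the mean, take $m$ bounded and $q=3/2$. Theorem 3 gives the exponent $6/19$, close to the finite-variance value $1/3$. A guarantee that uses only the $3/2$ moments of the responses corresponds to $p=q=3/2$, and cannot have an exponent above $1/4$. Using the fact that the errors share one law therefore gives a polynomial gain, even though that law is unknown.

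## 4. Discussion

The tails of the curves and of the errors enter the uniform rates in different ways. For the covariance, moments of the errors beyond order $\min(2,p/2)$ do not improve the rate. Below that order the usual two regimes no longer describe the problem.

Four questions remain open.

- Theorem 4 leaves a logarithmic gap outside cases (i)–(iii).
- Its lower bound uses the term $\eta$. All upper bounds hold when $\eta=0$, but we do not claim that the covariance rate is always optimal in that submodel.
- The lower bounds assume a common $m$.
- The tuning uses $a,b,p,q$, and we have not studied adaptation.

## References

[1] Bahmani, S. (2021). Nearly optimal robust mean estimation via empirical characteristic function. *Bernoulli* 27.

[2] Berger, M. & Holzmann, H. (2024). Optimal rates for estimating the covariance kernel from synchronously sampled functional data. arXiv preprint.

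[3] Bubeck, S., Cesa-Bianchi, N., & Lugosi, G. (2013). Bandits with heavy tail. *IEEE Transactions on Information Theory* 59.

[4] Cai, T.T. & Low, M.G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *The Annals of Statistics* 39.

[5] Cai, T.T. & Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *The Annals of Statistics* 39: 2330–2355.

[6] Devroye, L., Lerasle, M., Lugosi, G., & Oliveira, R.I. (2016). Sub-Gaussian mean estimators. *The Annals of Statistics* 44.

[7] Diakonikolas, I., Karmalkar, S., Park, J., & Tzamos, C. (2023). First order stochastic optimization with oblivious noise. *Advances in Neural Information Processing Systems* 36.

[8] Guo, S., Li, D., Qiao, X., & Wang, Y. (2025). From sparse to dense functional data in high dimensions: Revisiting phase transitions from a non-asymptotic perspective. *Journal of Machine Learning Research* 26(15): 1–40.

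[9] Gupta, N. & Sriperumbudur, B.K. (2026). Minimax optimal estimation of mean and covariance functions with spectral regularization. arXiv:2603.18311.

[10] Jacod, J. & Todorov, V. (2014). Efficient estimation of integrated volatility in presence of infinite variation jumps. *The Annals of Statistics* 42.

[11] Jiang, C.-R. & Wang, J.-L. (2010). Covariate adjusted functional principal components analysis for longitudinal data. *The Annals of Statistics* 38: 1194–1226.

[12] Lepski, O., Nemirovski, A., & Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

[13] Li, Y. & Hsing, T. (2010). Uniform convergence rates for nonparametric regression and principal component analysis in functional/longitudinal data. *The Annals of Statistics* 38: 3321–3351.

[14] Liebl, D. (2019). Inference for sparse and dense functional data with covariate adjustments. *Journal of Multivariate Analysis* 170: 315–335.

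[15] Shao, L. & Yao, F. (2023). Robust functional data analysis for discretely observed data. arXiv:2305.16236.

[16] Stefanski, L.A. & Carroll, R.J. (1990). Deconvoluting kernel density estimators. *Statistics* 21.

[17] Tsybakov, A.B. (2009). *Introduction to nonparametric estimation*. New York: Springer.

[18] von Bahr, B. & Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *The Annals of Mathematical Statistics* 36.

[19] Yan, S. & Yao, F. (2026). Functional principal component analysis: Minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

[20] Yan, X., Wang, H., Sun, H., & Zhao, P. (2024). Incorporating covariate into mean and covariance function estimation of functional data under a general weighing scheme. *Probability in the Engineering and Informational Sciences* 38: 82–99.

[21] Zhang, X. & Wang, J.-L. (2016). From sparse to dense functional data and beyond. *The Annals of Statistics* 44: 2281–2321.

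[22] Zhou, H., Wei, D., & Yao, F. (2022). Theory of functional principal component analysis for discretely observed data. arXiv:2209.08768.

## Appendix

### Conditions

Fix $M\ge1$. The $C^a$ norm of a function of one variable is the sum of the supremum norms of its derivatives of order $0,\dots,\lceil a\rceil-1$ and the Hölder seminorm of order $a-\lceil a\rceil+1$ of the last of them. Write $F\in\mathcal H(M)$ if every section of $F$ in a time variable has $C^a$ norm at most $M$, and every section in $z$ has $C^b$ norm at most $M$.

*Conditions for the kernel and the sampling*

- **(A1)** $K$ is a symmetric probability density, Lipschitz on $\mathbb R$ and supported in $[-1,1]$.
- **(A2)** The pairs $(Z_i,\Xi_i)$ are i.i.d., where the latent variable $\Xi_i$ determines $X_i$. The arrays $(T_{ij})$, $(U_{ij})$ and $(\varepsilon_{ij})$ are each i.i.d., and are independent of each other and of these pairs. The $U_{ij}$ are uniform on $[0,1]$, and $\eta_{ij}=\eta(T_{ij},Z_i,\Xi_i,U_{ij})$ with $\int_0^1\eta(t,z,\xi,u)\,du=0$.
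- **(A3)** The densities $f$ of $T_{ij}$ and $g$ of $Z_i$ lie in $[1/M,M]$ on $[0,1]$.

*Conditions for mean function estimation*

- **(B1)** $\mu\in\mathcal H(M)$.
- **(B2)** $E(|V_{ij}|^p\mid T_{ij},Z_i)\le M$ and $E|\varepsilon_{ij}|^q\le M$.
- **(B3)** $p,q>1$ and $E\varepsilon_{ij}=0$.

*Condition for covariance function estimation*

- **(C1)** $G\in\mathcal H(M)$, $p>2$, $q>0$ and $m_i\ge2$.

### Auxiliary results and proofs

Write $\bar\mu=EV_{11}$, $\mu^c=\mu-\bar\mu$ and $H(t,s,z)=G(t,s,z)+\mu^c(t,z)\mu^c(s,z)$. Lemmas A.2 and A.3 hold for $p>1$ and any $q>0$, and do not need centered errors.

**Lemma A.1.** *Let $\xi_i(x)$, $x\in[0,1]^r$ with $r\le3$, be independent random functions, and let $\Delta\ge1/n$. Suppose that, for all $x,x'$,*

$$
\log n\sum_iE\xi_i(x)^2\le C_1\Delta^2,\qquad \sum_i|\xi_i(x)-\xi_i(x')|\le n^{C_1}|x-x'|.
$$

*Then $\sup_x|\sum_i^\Delta\xi_i(x)-\sum_iE\xi_i(x)|\le C\Delta$ with probability at least $1-Cn^{-2}$, where $C$ depends only on $C_1$.*

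*Proof.* Clipping changes the expectation by at most $(\log n/\Delta)\sum_iE\xi_i^2\le C_1\Delta$. At a fixed $x$, Bernstein's inequality bounds the probability of a deviation larger than $C\Delta$ by $2n^{-C^2/(2C_1+4C/3)}$. Take a union bound over a grid of mesh $n^{-C_1-1}$. Clipping is 1-Lipschitz, so passing from the grid to the cube costs $O(1/n)$. □

Let $\varphi$, $\varphi_V$ and $\varphi_\varepsilon$ be the characteristic functions of $Y_{11}$, $V_{11}$ and $\varepsilon_{11}$. Let $\psi_\tau$ be (2) with $\varphi$ in place of $\widehat\varphi$, and put

$$
\Psi_\tau(v)=E\psi_\tau(v+\varepsilon),\qquad
e_\tau=\Big[\log n\sum_iw_i^2\Big\{\tau^{(2-p)_+}+\frac{\tau^{2-q_1}}{m_i}\Big\}\Big]^{1/2}+\tau w_{\max}\log n .
$$

**Lemma A.2.** *For $\tau\ge C$, all $v$, and $1\le r\le p$,*

$$
|\Psi_\tau(v)|\le C\min(1+|v|,\tau),\qquad |\Psi_\tau(v)-(v-\bar\mu)|\le C\tau^{1-r}(1+|v|)^r. \tag{A.1}
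$$

*If also $e_\tau\le c\tau$, then with probability at least $1-Cn^{-3}$ the data in $\mathcal I_0$ satisfy*

$$
\|\widehat\psi_\tau-\psi_\tau\|_\infty\le Ce_\tau,\qquad \|\widehat\psi_\tau\|_\infty\le C\tau,\qquad \sup_v\operatorname{var}_\varepsilon\widehat\psi_\tau(v+\varepsilon)\le C\tau^{2-q_1}. \tag{A.2}
$$

*Proof.* Since $|1-\varphi(u)|\le C|u|^{q\wedge1}$, we have $|\varphi_V|\ge|\varphi|\ge1/2$ on a fixed interval $[0,u_0]$. Take $\tau\ge L/u_0$ and let $F(u)=e^{\mathrm iuv}/\varphi_V(u)$. From $\varphi=\varphi_V\varphi_\varepsilon$ we get

$$
\Psi_\tau(v)=\operatorname{Im}\ \tau\sum_{l=1}^Lc_l\{F(l/\tau)-F(0)\},\qquad F'(0)=\mathrm i(v-\bar\mu).
$$

On $[0,u_0]$ we have $|F|\le2$ and $|F'|\le C(1+|v|)$. This gives the first bound in (A.1), and the second for $r=1$.

By (B2), $\varphi_V$ has bounded $C^p$ norm, and so does $1/\varphi_V$ on $[0,u_0]$. Hence the $C^p$ norm of $F$ is at most $C(1+|v|)^p$. The coefficients satisfy $\sum_lc_l\{P(l)-P(0)\}=P'(0)$ for every polynomial $P$ of degree at most $L$, as is seen by differentiating the Lagrange interpolation formula at zero. Taylor's theorem now gives the case $r=p$. Intermediate $r$ follow by taking geometric means.

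Let $0\le u\le L/\tau$. Conditioning on the $V_{ij}$ shows that $m_i^{-1}\sum_je^{\mathrm iuY_{ij}}$ has variance at most

$$
E|e^{\mathrm iuV_{11}}-1|^2+m_i^{-1}E|e^{\mathrm iu\varepsilon}-1|^2\le C\{\tau^{-(p\wedge2)}+\tau^{-q_1}/m_i\}.
$$

By Bernstein's inequality, $\max_{l\le L}|\widehat\varphi(l/\tau)-\varphi(l/\tau)|\le Ce_\tau/\tau\le1/4$ with the stated probability. This gives the first two bounds in (A.2), and shows that $\widehat\psi_\tau$ is $C$-Lipschitz. The variance in (A.2) is therefore at most $CE\min(\varepsilon^2,\tau^2)\le C\tau^{2-q_1}$. □

From now on we condition on data in $\mathcal I_0$ that satisfy (A.2). Fix a subject in $\mathcal I_1$, drop its index, and put $k=m_ih_t$. Write $E_z$ for expectation given $Z=z$, and let $\mathcal G$ be generated by $Z$, $\Xi$ and all the $(T_j,V_j)$.

Let $\kappa=\kappa_\alpha(\cdot-t;h_t)$ and $|J|\ge m_i/3$. Define

$$
A=\frac1{|J|}\sum_{j\in J}\kappa(T_j)\widehat\psi_\tau(Y_j),\qquad x=\frac1{|J|}\sum_{j\in J}\kappa(T_j)\Psi_\tau(V_j),\qquad D=\frac1{|J|}\sum_{j\in J}|\kappa(T_j)|.
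$$

Define $B$, $y$ and $D'$ in the same way from $\kappa'=\kappa_{\alpha'}(\cdot-s;h_t)$ and a set $J'$ disjoint from $J$. Given $\mathcal G$, the variables $A$ and $B$ are independent. By (A.2),

$$
|E(A\mid\mathcal G)-x|\le Ce_\tau D,\qquad \operatorname{var}(A\mid\mathcal G)\le C\tau^{2-q_1}D/k. \tag{A.3}
$$

By (A.1), (B2) and Minkowski's inequality, for each fixed $r\ge1$,

$$
E_z(|x|^r\mid T_1,T_2,\dots)\le CD^r\tau^{(r-p)_+}. \tag{A.4}
$$

The same bounds hold for $B$ and $y$. Finally, $D$ is at most $C/k$ times a binomial variable with mean at most $Ck$. So $ED\le C$ and $ED^2\le C(1+1/k)$, and every moment of $D$ is bounded when $k\ge1$.

**Lemma A.3.** *We have*

$$
E_zx=\int\kappa(t')\mu^c(t',z)f(t')\,dt'+O(\tau^{1-p}),
$$

*and, for $p>2$,*

$$
E_zxy=\iint\kappa(t')\kappa'(s')H(t',s',z)f(t')f(s')\,dt'ds'+O(\tau^{2-p}). \tag{A.5}
$$

*If $e_\tau\le1$, then*

$$
E_zA=E_zx+O(e_\tau),\qquad E_zA^2\le C\{\tau^{(2-p)_+}+\tau^{2-q_1}/k\}.
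$$

*If $e_\tau\le1$ and $p>2$, then*

$$
E_zAB=E_zxy+O(e_\tau),\qquad E_zA^2B^2\le C\{\tau^{(4-p)_+}+\tau^{4-2q_2}/k^2\}.
$$

*The two second-moment bounds also hold with $\widehat\psi_\tau$ replaced by $1$.*

*Proof.* The first identity is (A.1) with $r=p$. For $j\ne j'$, Condition (A2) gives

$$
E\{(V_j-\bar\mu)(V_{j'}-\bar\mu)\mid T_j,T_{j'},Z\}=H(T_j,T_{j'},Z).
$$

By (A.1) with $r=p-1$, replacing both factors by their $\Psi_\tau$ versions changes the product by at most $C\tau^{2-p}(1+|V_j|+|V_{j'}|)^p$. This proves (A.5).

The two $O(e_\tau)$ statements follow from (A.3), (A.4) and the independence of $D$ and $D'$.

If $e_\tau\le1$, then $E(A\mid\mathcal G)$ also satisfies (A.4). Therefore

$$
E_zA^2\le C\{\tau^{(2-p)_+}(1+1/k)+\tau^{2-q_1}/k\}.
$$

Put $\sigma^2=\tau^{2-q_2}/k$. Conditional independence, (A.3), (A.4) and the Cauchy–Schwarz inequality given the times yield

$$
E_zA^2B^2\le C\{\tau^{(4-p)_+}(1+1/k)^2+\sigma^2(1+1/k)+\sigma^4\}.
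$$

These reduce to the stated bounds because $(2-p)_+\le2-q_1$ and $(4-p)_+\le4-2q_2$. For the constant function, use $|A|\le D$ and $|B|\le D'$. □

Fix a point $x_0=(t,z)$ or $(t,s,z)$. Let $\Lambda$ be the measure whose density is the product of the kernel weights $\kappa_0$ centered at $x_0$ and the design densities. Let $\mathbf v$ be the vector of centered and rescaled monomials of degree at most $d$ in each variable. Put $\mathbf S_*=\int\mathbf v\mathbf v^{\mathrm T}d\Lambda$ and $\mathbf R_*(F)=\int\mathbf vF\,d\Lambda$.

**Lemma A.4.** *Let $F\in\mathcal H(C)$ and $h_t,h_z\le1/2$. If $\|\mathbf S-\mathbf S_*\|+\|\mathbf R-\mathbf R_*(F)\|\le\rho\le c$, then the entry of $\mathbf S^{-1}\mathbf R$ with index zero is within $C(\rho+h_t^a+h_z^b)$ of $F(x_0)$.*

*Proof.* In each rescaled coordinate the domain contains $[0,1]$ or $[-1,0]$, and $K$ has mass $1/2$ on each. By (A3), the eigenvalues of $\mathbf S_*$ therefore lie in $[c,C]$. Since $\mathbf R_*(F)$ is bounded, $\mathbf S^{-1}\mathbf R=\mathbf S_*^{-1}\mathbf R_*(F)+O(\rho)$.

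Interpolate $F$ on the window by polynomials of degree $d$, one coordinate at a time. The interpolation operators are bounded in supremum norm, so the resulting polynomial $P$ satisfies $|F-P|\le C(h_t^a+h_z^b)$ on the window. The entry of $\mathbf S_*^{-1}\mathbf R_*(P)$ with index zero is $P(x_0)$, and the claim follows. □

**Proof of Theorem 1.** The assumption $\rho_1\le c$ gives $C\le\tau\le n$, $1/n\le h_z\le1/2$, $h_t\le1/2$, and

$$
e_\tau\le\Delta_1+\tau w_{\max}\log n\le c.
$$

Thus Lemma A.2 applies, and the summands in (3) have Lipschitz constants that are polynomial in $n$. Also $E\kappa_\beta(Z-z;h_z)^2\le C/h_z$ and $E|\kappa_\beta(Z-z;h_z)|\le C$. Lemmas A.1 and A.3 give, uniformly in $(t,z)$,

$$
\|\mathbf S-\mathbf S_*\|+\|\mathbf R-\mathbf R_*(\mu^c)\|\le C(\Delta_1+\tau^{1-p}+e_\tau).
$$

By Lemma A.4, with probability at least $1-Cn^{-2}$,

$$
\|\widetilde\mu-\mu^c\|_\infty\le C(h_t^a+h_z^b+\tau^{1-p}+\Delta_1+\tau w_{\max}\log n). \tag{A.6}
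$$

This bound holds for every $q>0$ whenever its right side is small.

It remains to estimate $\bar\mu$. Put $p'=p\wedge2$ and $v=\log n\sum_iw_i^2$. Jensen's inequality gives $\sum_iw_i^{p'}\le(\sum_iw_i^2)^{p'-1}$, so

$$
(\log n)^{1-1/p'}\Big(\sum_iw_i^{p'}\Big)^{1/p'}\le v^{1-1/p'}\le\tau^{1-p}+\Delta_1.
$$

For $p<2$, the last step follows by treating $v\le\tau^{-p}$ and $v>\tau^{-p}$ separately.

Let $\lambda=\Delta_0/\log n$ and $\ell(x)=\min(|x|,x^2)$. Then $\ell(x+y)\le4(|x|^{p'}+|y|^{q_1})$. For independent centered variables and $1\le r\le2$, the inequality of [18] states that $E|\sum\xi_j|^r\le2\sum E|\xi_j|^r$. Hence

$$
\sum_iE\ell(w_i\bar Y_i/\lambda)\le C\sum_i\{(w_i/\lambda)^{p'}+(w_i/\lambda)^{q_1}m_i^{1-q_1}\}\le C\log n.
$$

The clipped sum of the $w_i\bar Y_i$ thus has bias at most $C\lambda\log n$, variance at most $C\lambda^2\log n$, and summands bounded by $\lambda$. By Bernstein's inequality it is within $C\Delta_0$ of $\bar\mu$ with probability at least $1-2n^{-2}$. □

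**Proof of Theorem 2.** We have $H\in\mathcal H(C)$ and $\Delta_1\le C\Delta_2$. The argument for (A.6), with the product statements of Lemma A.3, gives $\|\widetilde H-H\|_\infty\le C\rho_2$. By (A.6), also $\|\widetilde\mu-\mu^c\|_\infty\le C\rho_2$. The result follows from the definition of $H$ and the boundedness of $\mu^c$. □

**Proof of Corollary 1.** In part 1, $\Delta_1$ does not depend on $\tau$, and $N^{-1/2}\le\Delta_1\le C\delta_{n1}$. Moreover $\Delta_0\le3\Delta_1$ and $\tau w_{\max}\log n\le C/(N\Delta_1)\le C\Delta_1$.

In part 2, $N^{-1/2}\le\Delta_2\le C\delta_{n2}$, as is seen by treating $m_i\le3$ and $m_i\ge4$ separately. Moreover $\tau^{-2}=\Delta_2$ and $\tau/N\le\Delta_2$.

In both parts the Borel–Cantelli lemma completes the proof. □

**A common scheme for the lower bounds.** We use the following consequence of [17, Theorem 2.5]. Suppose that models $P_0,\dots,P_S$, $S\ge2$, have targets at pairwise distance at least $\delta'$, and that $\mathrm{KL}(P_j,P_0)\le(\log S)/10$ for all $j$. Then the minimax risk is at least $c\delta'$.

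Take $f=g=1$ and a smooth $\Phi:\mathbb R\to[0,1]$, supported in $(0,1)$, with maximum one. For a candidate rate $r$ and a small constant $c_0$, put

$$
\delta=c_0r,\qquad h_t=\delta^{1/a},\qquad h_z=\delta^{1/b},\qquad k=mh_t,\qquad u(t)=\Phi(t/h_t).
$$

Let $\zeta_0=0$ and $\zeta_j(z)=\Phi(z/h_z-j+1)$ for $1\le j\le S=\lfloor1/h_z\rfloor$. All our rates are at most $N^{-c}$, so $\log S\ge c\log n$.

Each construction specifies the law of one subject in terms of a number $\zeta\in[0,1]$, and model $P_j$ uses $\zeta=\zeta_j(Z_i)$. Let $\mathcal K$ bound the divergence of one subject's data at any $\zeta$ from its data at $\zeta=0$. Then $\mathrm{KL}(P_j,P_0)\le nh_z\mathcal K$, so it suffices to show

$$
nh_z\mathcal K\le Cc_0^2\log n+C. \tag{A.7}
$$

The moments and Hölder norms will be bounded by constants free of $n$, $m$ and $c_0$. Multiplying all responses by a fixed small constant then places the models in the class.

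*Construction I.* Let $\iota=1$ for the mean and $\iota=2$ for the covariance. Put $\tau=\delta^{-1/(p-\iota)}$ if $p<2\iota$, and $\tau=1$ otherwise. Let $B$ be Bernoulli with mean $\tau^{-p}/2+\delta\zeta\tau^{-\iota}$, and let $\eta=\varepsilon=0$. The curve is the constant $\tau B$, multiplied by an independent random sign if $\iota=2$. Its $p$th moment is at most $3/2$, and the target is $\tau^{\iota-p}/2+\delta\zeta$. Bounding the divergence by the $\chi^2$ divergence gives

$$
\mathcal K\le4\delta^2\tau^{p-2\iota}=4\delta^{2+(2\iota-p)_+/(p-\iota)}. \tag{A.8}
$$

*A reference error law.* For $\tau\ge1$ and $0<r\le2$, let $Q_{\tau,r}$ put mass $\tau^{-r}2^{-|l|}/4$ at $l\tau$ for each integer $l\ne0$, and the remaining mass at zero. It is symmetric with bounded $r$th moment, and for $\tau=1$ it has all moments. Let $1+\varrho$ be the density, with respect to $Q_{\tau,r}$, of its translate by $\tau$. This density is at most $8\tau^r$ at the point $\tau$, and at most $2$ elsewhere. So, under $Q_{\tau,r}$,

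$$
E\varrho=0,\qquad E|\varrho|\le2,\qquad E\varrho^2\le C\tau^r. \tag{A.9}
$$

**Proof of Theorem 3.** *Upper bound.* Let $\delta$ be the larger of the first two terms of the rate. Take $w_i=1/n$, $h_t=\delta^{1/a}$, $h_z=\delta^{1/b}$ and $\tau=\delta^{-1/(p-1)}$. Then $\Delta_1\le2\delta$ and $1/N\le\delta^{p/(p-1)}=\delta/\tau$. The right side of (A.6) is therefore $O(\delta)$.

By [18], the average $\bar Y$ of all responses satisfies

$$
E|\bar Y-\bar\mu|\le C\{n^{-(1-1/p')}+(mn)^{-(1-1/q_1)}\},
$$

and $n^{-(1-1/p')}\le\delta$. So $\widetilde\mu+\bar Y$, truncated to $[-M,M]$, attains the rate.

*First term of the lower bound.* Construction I with $\iota=1$ satisfies (A.7).

*Second term.* Put $\tau=1$ if $q_1=2$, and $\tau=\delta^{-1/(p-1)}$ otherwise. Given the times, let the $B_j$ be independent Bernoulli variables with means $\delta\zeta u(T_j)/\tau$. Let $Y_j=\tau B_j+\epsilon_j$, with independent $\epsilon_j\sim Q_{\tau,q_1}$.

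If $q_1\in\{q,2\}$, regard $\epsilon_j$ as the measurement error. Otherwise $q_1=p$, and we regard it as part of $V_j$. The moment conditions hold, and the mean is $\delta\zeta u(t)$. By (A.9),

$$
\mathcal K\le Ck\delta^2\tau^{q_1-2}=Ck\delta^{2+(2-q_1)/(p-1)},
$$

which gives (A.7).

To obtain $\eta=0$, divide $[0,1]$ into $n^2m^2$ equal cells. For each subject, attach independent uniform variables $U$ to the cells, and let $X(t)=\tau1\{U_{\mathrm{cell}(t)}\le\delta\zeta u(t)/\tau\}$. If $\epsilon$ is part of $V$, also add to $X$ an independent copy of $\epsilon$ on each cell. The mean and the moments are unchanged. The data can be coupled with the previous data unless two times of one subject share a cell, which has probability at most $1/n$. The cited theorem bounds below the probability of an error of size $\delta'/2$ by a constant, so the lower bound persists.

*Third term.* If $q_1\in\{p,2\}$, this term is dominated by the second. Otherwise $q_1=q$. Put $\pi=1/(2mn)$ and $\delta=\pi^{1-1/q}$. Compare the model $X=\varepsilon=0$ with the model $X\equiv\delta$, $\varepsilon=\delta(B/\pi-1)$, where $B$ is Bernoulli$(\pi)$. In the latter, $E\varepsilon=0$ and $E|\varepsilon|^q\le2$, and all responses vanish with probability at least $1/2$. The risk is therefore at least $c\delta$. □

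**Proof of Theorem 4.**

*Step 1: another form of the rate.* For $0<\delta<1$ put $h_t=\delta^{1/a}$, $h_z=\delta^{1/b}$, $k=mh_t$ and $\bar\tau=\delta^{-1/(p-2)}$. Define

$$
\sigma(\tau)^2=\tau^{2-q_2}/k,\qquad \theta(\tau)=1\wedge\{k^{-1}\vee(k\tau^{q_2})^{-1/2}\}.
$$

The function $\tau^{2-p}\theta(\tau)$ is strictly decreasing, and it equals $\delta$ at

$$
\tau_\delta=\bar\tau\wedge\{(k\delta)^{-1/(p-2)}\vee(k\delta^2)^{-1/(2p-4+q_2)}\}.
$$

Put

$$
I(\delta)=\frac{\delta^2h_z}{\bar\tau^{(4-p)_+}\vee\sigma(\tau_\delta)^4}.
$$

Substitution gives $I=I_0\wedge\{I_1\vee(I_2\wedge I_3)\}$, where

$$
(I_0,I_1,I_2,I_3)=\delta^2h_z\,\big(\delta^{(4-p)_+/(p-2)},\ k^2\delta^\gamma,\ k^2(k\delta)^\gamma,\ k^2(k\delta^2)^{\gamma'}\big).
$$

Each $I_j$ is a multiple of a power of $\delta$ with exponent at least two, and $NI_j(r_j)=1$. Hence

$$
NI(r_G)=1,\qquad NI(c_0r_G)\le c_0^2\quad(0<c_0\le1). \tag{A.10}
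$$

If $k\le1$, then $\theta\equiv1$, $\tau_\delta=\bar\tau$ and $I_1\le I_0$, so $I=I_1$.

We check that $r_G=r_0\vee r_1$ in the three special cases. In case (i), $I_1=k^2I_0$, so $I=I_0\wedge I_1$ for every $k$. In case (ii), put $e=a(2+\gamma+1/b)$. At $\delta=r_1$ we have $k=(m^e/N)^{1/(e+2)}\le n^{-\epsilon}$ for a fixed $\epsilon>0$, so $r_G=r_1\ge r_0$. Case (iii) is immediate.

*Step 2: the upper bound with one scale.* In Steps 2 and 3, $w_i=1/n$ and the final estimator is truncated to $[-M,M]$. Events of probability $O(n^{-2})$ then contribute negligibly to the risk. For $\delta\ge r_0$ we have

$$
N^{-1/2}\le\delta,\qquad \bar\tau^p\le N,\qquad \bar\tau/N\le\delta. \tag{A.11}
$$

Take $\delta=r_0\vee r_1$ and $\tau=\bar\tau$. Then $\Delta_2^2=\delta^2\{(NI_0)^{-1}+(NI_1)^{-1}\}\le2\delta^2$. Theorem 2 gives $\mathcal R_G\le C(r_0\vee r_1)$. This proves the upper bound in cases (i)–(iii), and whenever $k\le1$ at $\delta=r_G$.

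*Step 3: the upper bound with several scales.* Let $\delta=r_G$, $k>1$ and $q<\min(2,p/2)$, so that $q_1=q_2=q$. Put $\tau_0=\tau_\delta\vee k^{1/(2-q)}$. By (A.10),

$$
\sigma(\tau_0)\ge1,\qquad \bar\tau^{(4-p)_+}\vee\sigma(\tau_0)^4\le\delta^2Nh_z. \tag{A.12}
$$

If $\tau_0\ge\bar\tau$, Theorem 2 with $\tau=\bar\tau$ again gives error $O(\delta)$.

Otherwise use (5), with $l^*=O(\log n)$ chosen so that $\bar\tau\le\tau_{l^*}<2\bar\tau$, and with

$$
\varsigma_l=\tau_l\theta(\tau_l)=(\tau_l/k)\vee\sigma(\tau_l),\qquad \lambda_l=\varsigma_l\log^2n.
$$

Replace $\Delta_2$ in (4) by $\delta\log n$, and compute $\widetilde\mu$ at scale $\tau_0$.

We have $1\le\varsigma_l\le2\bar\tau$. Since $\theta$ is nonincreasing and $\tau_0\ge\tau_\delta$,

$$
\sum_{l\ge0}\varsigma_l\tau_l^{1-p}=\sum_{l\ge0}\tau_l^{2-p}\theta(\tau_l)\le C\delta. \tag{A.13}
$$

In particular $\tau_0^{1-p}\le C\delta$, so $\tau_0\to\infty$. By (A.11), $\tau_l\le2\sqrt N$, and so $e_{\tau_l}\le CN^{-1/2}\sigma(\tau_l)$. With (A.11) and (A.12) this gives

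$$
e_{\tau_l}\le C\delta\varsigma_l,\qquad e_{\tau_0}\le C\delta. \tag{A.14}
$$

Thus (A.2) holds at all scales with probability at least $1-Cn^{-2}$. Let $x_l,y_l$ be the variables $x,y$ at scale $\tau_l$, and let $\Theta_l=\mathcal T_{\lambda_l}(B_l)$.

*Moments of $\Theta_l$.* Since $k>1$, a binomial tail bound shows that $P(D'>\log n)$ decays faster than any power of $n$. Suppose that $D'\le\log n$ and condition on $\mathcal G$. By (A.3) and (A.14), $B_l-y_l$ has mean $O(\delta\varsigma_l\log n)$ and variance $O(\varsigma_l^2\log n)$. Its independent summands are bounded by $C\tau_l/k\le C\varsigma_l$. By Bernstein's inequality, $|B_l-y_l|>\lambda_l/2$ has probability at most $2\exp(-c\log^2n)$.

Outside these two events, $|\Theta_l|\le|y_l|1\{|y_l|>\lambda_l/2\}$. On them, $|\Theta_l|\le C\tau_l/h_t$, which is polynomial in $n$, as is $\lambda_l$. So (A.4) gives

$$
E_z|\Theta_l|\le C\lambda_l^{1-p},\qquad E_z\Theta_l^2\le C\lambda_l^{2-p},\qquad E_z\Theta_l^4\le C\bar\tau^{(4-p)_+}. \tag{A.15}
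$$

*Second moment of $\Pi$.* By (A.3) and (A.14),

$$
E\{(A_l-A_{l-1})^2\mid\mathcal G\}\le C(x_l-x_{l-1})^2+C\varsigma_l^2(D+D^2).
$$

The two halves are independent given $\mathcal G$, and $D$ is independent of $\Theta_l$ given $Z$. The Cauchy–Schwarz inequality, (A.4) and (A.15) yield

$$
E_z(A_l-A_{l-1})^2\Theta_l^2\le C\bar\tau^{(4-p)_+}+C\varsigma_l^2\lambda_l^{2-p}\le C\bar\tau^{(4-p)_+}.
$$

The terms containing $\mathcal T_{\lambda_l}(A_{l-1})$ are treated identically, here and below, because $\varsigma_{l-1}\le\varsigma_l$. Lemma A.3 handles $A_0B_0$. By (A.12) and Minkowski's inequality,

$$
E_z\Pi^2\le C\delta^2Nh_z\log^2n. \tag{A.16}
$$

*Mean of $\Pi$.* Put $d_l=x_l-x_{l-1}$ and write

$$
(A_l-A_{l-1})\Theta_l-d_ly_l=(A_l-A_{l-1}-d_l)\Theta_l+d_l(\Theta_l-B_l)+d_l(B_l-y_l).
$$

By (A.1), $E_z|d_l|\le C\tau_l^{1-p}$. The expectations of the three terms are bounded as follows.

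- The first is $O(\delta\varsigma_l\lambda_l^{1-p})=O(\delta)$, by (A.3), (A.14) and (A.15).
- The second is $O(\lambda_l\tau_l^{1-p})$, because $|\Theta_l-B_l|\le\lambda_l$.
- The third is $O(\delta\varsigma_l\tau_l^{1-p})$, by (A.3), (A.14) and the independence of $D'$ and $d_l$.

Also $E_zA_0B_0=E_zx_0y_0+O(\delta)$. Summing over $l$, telescoping, and using (A.13), we obtain

$$
E_z\Pi=E_zx_{l^*}y_{l^*}+O(\delta\log^2n).
$$

The remainder in (A.5) at scale $\tau_{l^*}$ is $O(\delta)$. By (A.16), Lemma A.1 applies with $\Delta=\delta\log n$. It also applies to the entries of $\mathbf S$. Lemma A.4 then gives $\|\widetilde H-H\|_\infty\le C\delta\log^2n$.

Finally, (A.6) and (A.11)–(A.13) give $\|\widetilde\mu-\mu^c\|_\infty\le C\delta$. This completes the upper bound.

*Step 4: a lower bound by moment matching.* Construction I with $\iota=2$ shows that $\mathcal R_G\ge cr_0$ in all cases, which settles case (iii). For the other terms, take $\tau\ge1$ and $\theta\in(0,1]$ with

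$$
\tau\theta\ge1,\qquad \delta\tau^{p-2}\le\theta, \tag{A.17}
$$

and put $\pi=\delta/(\tau\theta)^2\le1/2$.

Let $R\ge2$ be an integer. Markov's inequality states that $\|P'\|_\infty\le2R^2\|P\|_\infty$ for polynomials of degree at most $R$ on $[0,1]$. So the functional $P\mapsto P''(0)/2$ has norm at most $2R^4$ on this space. By the Hahn–Banach and Riesz theorems, followed by normalization, there is a signed measure $\nu$ on $[0,1]$ of total variation one whose moments $\nu_r$ satisfy

$$
\nu_r=0\quad(0\le r\le R,\ r\ne2),\qquad \nu_2\ge1/(2R^4).
$$

Let $\Xi=0$ with probability $1-\pi$. Otherwise draw $\Xi$ from the probability measure $|\nu|+\zeta\nu$. Put $X(t)=\tau\theta\,\Xi\,u(t)$. Given $\Xi$ and the times, let the $V_j/\tau$ be independent Bernoulli variables with means $\theta\,\Xi\,u(T_j)$. Let $\varepsilon_j\sim Q_{\tau,q_2}$.

Then (A2) holds, and the $p$th conditional moment of $V_j$ is at most $\tau^p\theta\pi\le1$. The mean is $\delta u(t)$ times a number in $[0,1]$ that does not depend on $\zeta$. The covariance is

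$$
G=\delta\,u(t)u(s)\,(v_0+\nu_2\zeta),
$$

where $v_0\in[0,1]$ does not depend on $\zeta$. The Hölder norms are therefore bounded, and the models are separated by at least $\delta/(2R^4)$.

Take as reference the law under which the $(T_j,Y_j)$ are i.i.d. from the product of the uniform law and $Q_{\tau,q_2}$. With $W_j=u(T_j)\varrho(Y_j)$, the density of one subject's data is

$$
\mathcal L_\zeta=E_\Xi\prod_{j=1}^m(1+\theta\,\Xi\,W_j).
$$

The products are nonnegative, so $\mathcal L_0\ge1/2$ and $|\mathcal L_\zeta-\mathcal L_0|\le\mathcal L_0$. Let $\mathcal E_r$ be the $r$th elementary symmetric polynomial in the $W_j$. Then

$$
\mathcal L_\zeta-\mathcal L_0=F_1+F_2,\qquad F_1=\pi\zeta\theta^2\nu_2\mathcal E_2,\qquad F_2=\pi\zeta\sum_{r>R}\theta^r\nu_r\mathcal E_r.
$$

By (A.9), the $\mathcal E_r$ are orthogonal under the reference law, and

$$
E\mathcal E_r^2\le(Ck\tau^{q_2})^r/r!,\qquad E|\mathcal E_r|\le(2k)^r/r!.
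$$

We bound $\mathcal K$ by $E\{(F_1+F_2)^2/\mathcal L_0\}$ in two ways. If $k\theta^2\tau^{q_2}\le1$, take $R=2$. Orthogonality gives

$$
\mathcal K\le2\pi^2\sum_{r\ge2}\frac{(Ck\theta^2\tau^{q_2})^r}{r!}\le\frac{C\delta^2}{\sigma(\tau)^4}. \tag{A.18}
$$

In general $(F_1+F_2)^2/\mathcal L_0\le8F_1^2+2|F_2|$, as is seen by treating $|F_2|\le|F_1|$ and $|F_2|>|F_1|$ separately. Hence

$$
\mathcal K\le\frac{C\delta^2}{\sigma(\tau)^4}+2\sum_{r>R}\frac{(2k\theta)^r}{r!}. \tag{A.19}
$$

*Step 5: the lower bound for $q<\min(2,p/2)$.* Let $\delta=c_0r_G$. If $I(\delta)=I_0(\delta)$, then Construction I satisfies (A.7), by (A.8) and (A.10).

Otherwise $I(\delta)=\delta^2h_z/\sigma(\tau_\delta)^4$ and $\sigma(\tau_\delta)>1$. Take $\tau=\tau_\delta$ and $\theta=\theta(\tau)=\delta\tau^{p-2}$. There are two possibilities.

- If $k\le1$, then $\theta=1$, $\tau=\bar\tau\ge1$ and $k\theta\le1$.
- If $k>1$, then $\tau^{2-q}>k$, so $\tau>1$ and $\tau\theta\ge\sigma(\tau)>1$. Moreover, either $k\theta=1$ or $k\theta^2\tau^q=1$.

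Thus (A.17) always holds. If $k\theta^2\tau^q=1$, use (A.18). If $k\theta\le1$, use (A.19) with $R=\lceil\log n\rceil$, for which the last sum is $O(1/n)$. In either case (A.10) gives (A.7), and therefore $\mathcal R_G\ge cr_G(\log n)^{-4}$.

In case (ii), $k\theta\le n^{-\epsilon}$. A fixed integer $R\ge2\vee\epsilon^{-1}$ then makes the last sum in (A.19) $O(1/n)$, and no logarithm is lost.

*Step 6: the lower bound in case (i).* We may assume $r_1>r_0$. Take $\delta=c_0r_1$. Since $I_1=k^2I_0$, we have $k\le1$.

If $q_2=2$, use Step 4 with $\tau=\theta=1$. The errors have all moments, and (A.18) gives $h_z\mathcal K\le CI_1(\delta)$.

If $q_2=p/2<2$, take $\eta=\varepsilon=0$ and

$$
X(t)=\bar\tau B\{\xi_1u(t)+\xi_2u(1-t)\}.
$$

Here $B$ is Bernoulli$(\bar\tau^{-p})$, and $\xi_1,\xi_2$ are symmetric signs, independent of $B$, with $E\xi_1\xi_2=\zeta/2$. The mean is zero and the $p$th moment is at most one. Since $\bar\tau^{2-p}=\delta$, the covariances have bounded Hölder norms and are separated by $\delta/2$.

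Given the times, the law of the responses depends on $\zeta$ only if the times meet the supports of both bumps. This has probability at most $k^2$. In that event the divergence is at most that of $(B\xi_1,B\xi_2)$, which is at most $\bar\tau^{-p}$. Hence $h_z\mathcal K\le h_zk^2\delta^{p/(p-2)}=I_1(\delta)$.

In both cases (A.7) holds, so $\mathcal R_G\ge cr_1$. This completes the proof. □
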